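# A short proof of Powell's formula for updating the inverse of an interpolation matrix

Claude

*Autonomous unpublished manuscript*

**Abstract:** Let one row and the corresponding column of a nonsingular symmetric matrix be replaced. Powell's theorem, on which least Frobenius norm updating of quadratic models depends, states that the new inverse is given by an explicit correction of rank at most two to the old one, provided that the denominator of the correction is nonzero. We prove this theorem under its original hypotheses, by writing down one vector equation and taking two scalar products. The formula is derived instead of being verified, there are no separate cases, and no matrix inversion identity is used. Assuming again that the denominators are nonzero, the same argument gives the practical version of the formula, and also Powell's stability lemma for the version without constant terms.

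## 1. Introduction

Let a function of $n$ variables be modelled by a quadratic polynomial that interpolates its values at the points $x_1,\ldots,x_m$. Powell (2004a) fixes the remaining freedom by making the change to the second derivative matrix of the model least in the Frobenius norm. This leads to a linear system of order $N=m+n+1$ with the symmetric matrix

$$
W=\begin{pmatrix}A&B^T\\ B&0\end{pmatrix},\qquad A_{ik}=\tfrac12\{(x_i-x_0)^T(x_k-x_0)\}^2, \tag{1.1}
$$

where $x_0$ is fixed, and where the $k$-th column of $B$ consists of a one followed by $x_k-x_0$. His method stores $H=W^{-1}$ instead of $W$. When $x_t$ is moved to a new position $x^+$, only the $t$-th row and column of $W$ change. The task is to find the new inverse from $H$ and the new column in $\mathcal O(N^2)$ operations.

The structure (1.1) is irrelevant to this task. Therefore we let $H$ be any nonsingular symmetric real $N\times N$ matrix, we put $W=H^{-1}$, and we let $w$ be any vector in $\mathcal R^N$. We define $W^+$ to be the symmetric matrix that has the $t$-th column $w$ and that agrees with $W$ outside the $t$-th row and column. Writing $e_t$ for the $t$-th coordinate vector, we introduce the quantities

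$$
\begin{gathered}
u=e_t-Hw,\qquad h=He_t,\\
\alpha=e_t^Th,\qquad \beta=w^Tu,\qquad \tau=w^Th,\qquad \sigma=\alpha\beta+\tau^2 .
\end{gathered} \tag{1.2}
$$

The theorem in Section 4 of Powell (2004a) states that, if $\sigma\ne0$, then the inverse of $W^+$ is the matrix

$$
H^+=H+\frac1\sigma\Big[\alpha\,uu^T-\beta\,hh^T+\tau\,(hu^T+uh^T)\Big]. \tag{1.3}
$$

Powell omits his derivation of this formula, and he proves it by checking the product of $H^+$ with each column of $W^+$. The other known route is the Sherman–Morrison–Woodbury identity, which is surveyed by Hager (1989). It is followed by Wu and Xie (2026, Theorem 2.1), who obtain an equivalent formula in different variables. Roberts (2024) studies the corresponding change to the determinant, by writing $W^+-W$ as a sum of three matrices of rank one. The formula is also the subject of Powell (2004b), whose text was not available for comparison.

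Our proof solves a linear system with the matrix $W^+$ directly. Its ingredients are old. Treating a few scalars as unknowns and finding them from scalar products is the usual elementary derivation of the Sherman–Morrison formula. Letting an extra unknown absorb a discarded equation is the idea of Schur complement updates (Bisschop and Meeraus, 1977; Gill, Murray, Saunders and Wright, 1984). Our contribution is a choice of the two unknowns for which the coefficients of their equations are Powell's own $\alpha$, $\beta$ and $\tau$, so that $W^+-W$ never has to be formed or factorized.

The complete proof is in Section 2. Section 3, which is not needed for the theorem, applies the argument to the versions of formula (1.3) that are recommended for computation. Section 4 compares the proof with the earlier ones. Powell's equation numbers are quoted from the report version of his paper.

## 2. The proof of the updating formula

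The idea is that $W$ and $W^+$ act in the same way on every vector whose $t$-th component is zero, except in the $t$-th component of the result. We give this discrepancy a name, but we do not evaluate it from the elements of $W$.

**Theorem:** Let $H$ be nonsingular and symmetric, and let the number $\sigma$ of expression (1.2) be nonzero. Then $W^+$ is nonsingular, and its inverse is the matrix (1.3).

**Proof:** Take any $y\in\mathcal R^N$, and put $f=W^+y$ and $\xi=e_t^Ty$. The $t$-th component of $y-\xi e_t$ is zero, so $W(y-\xi e_t)$ differs from $W^+(y-\xi e_t)=f-\xi w$ by a multiple of $e_t$, say $\lambda e_t$. Multiplying the equation $W(y-\xi e_t)=f-\xi w+\lambda e_t$ by $H$ gives

$$
y=Hf+\xi u+\lambda h. \tag{2.1}
$$

We take the scalar products of this equation with $w$ and with $e_t$. Because $w^Ty=e_t^Tf$ and $e_t^Tu=1-\tau$, they are

$$
u^Tf=\beta\xi+\tau\lambda\qquad\text{and}\qquad h^Tf=\tau\xi-\alpha\lambda. \tag{2.2}
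$$

Hence $\xi=(\alpha u+\tau h)^Tf/\sigma$ and $\lambda=(\tau u-\beta h)^Tf/\sigma$. With these values, equation (2.1) reads $y=H^+f=H^+W^+y$. Since $y$ is arbitrary, $H^+W^+=I$. $\Box$

The only division is by $\sigma$. Thus the proof includes the cases when $\alpha$ or $\tau$ is zero, and when $u$ and $h$ are linearly dependent. Moreover, $H$ need not be the inverse of a matrix of the form (1.1). This generality is needed for Powell's stability argument, in which $H$ carries errors from earlier iterations.

## 3. The versions of the formula that are used in practice

Powell modifies formula (1.3) twice. First he replaces $w$ by a vector that is independent of $t$. Then he deletes the $(m+1)$-th row and column of $H$, which hold the constant terms of the Lagrange functions, so the stored matrix is no longer treated as an inverse. Both modifications are covered by one lemma, because the step from equations (2.1) and (2.2) to $y=H^+f$ requires only $\sigma=\alpha\beta+\tau^2\neq0$.

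In this section, $H$ and $W$ are any symmetric matrices of the same order, and $W^+$ is a symmetric matrix that agrees with $W$ outside the $t$-th row and column. Let $v$ agree with $W^+e_t$ except possibly in its $t$-th component, let $c$ be any vector, and put $r=v-Wc$. We retain $h=He_t$, $\alpha=e_t^Th$ and $\sigma=\alpha\beta+\tau^2$, but the other definitions (1.2) are replaced by

$$
u=e_t-c-Hr,\qquad \tau=e_t^Tc+r^Th,\qquad \beta=W^+_{tt}-r^THr-2c^Tr-c^TWc. \tag{3.1}
$$

**Lemma:** Let $\sigma$ be nonzero, and let $H^+$ be the matrix (1.3) for the values (3.1). If $y$ is a vector such that $d=y-(e_t^Ty)(e_t-c)$ satisfies $HWd=d$, then $H^+W^+y=y$.

**Proof:** Put $f=W^+y$, $\xi=e_t^Ty$ and $z=y-\xi e_t$, which gives $d=z+\xi c$. As in Section 2, there is a number $\lambda$ such that

$$
Wz=f-\xi v+\lambda e_t. \tag{3.2}
$$

Therefore $Wd=f-\xi r+\lambda e_t$, and the hypothesis provides

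$$
z+\xi c=Hf-\xi Hr+\lambda h, \tag{3.3}
$$

which is equation (2.1). The second of the equations (2.2) follows as before, because $e_t^Tu=1-\tau$ still holds. Further, the conditions $f=W^+(z+\xi e_t)$ and $e_t^Tz=0$, equation (3.2), and equation (3.3) give, respectively,

$$
\begin{aligned}
e_t^Tf&=v^Tz+\xi\,W^+_{tt},\\
c^Tf&=c^TWz+\xi\,c^Tv-\lambda\,c^Te_t,\\
r^THf&=r^Tz+\xi\,(r^Tc+r^THr)-\lambda\,r^Th .
\end{aligned} \tag{3.4}
$$

We subtract the last two lines from the first and use $v=r+Wc$. The terms in $z$ cancel, leaving $u^Tf=\beta\xi+\tau\lambda$. Thus equations (2.1) and (2.2) hold, which implies $y=H^+f$. $\Box$

For the first modification, let $W$ be the matrix (1.1), and let $H=W^{-1}$ and $c=0$. Let $v$ have the components $\frac12\{(x_i-x_0)^T(x^+-x_0)\}^2$, $i=1,\ldots,m$, followed by a one and by $x^+-x_0$. Then $\beta=\frac12\|x^+-x_0\|^4-v^THv$, and expression (1.3) is Powell's formula (4.12) with his parameters (4.19). The hypothesis of the lemma holds for every $y$, so this formula gives the inverse of $W^+$ whenever its denominator is nonzero.

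For the second modification, delete the $(m+1)$-th rows and columns of the old and new interpolation matrices, calling the results $\Omega$ and $\Omega^+$, and delete the $(m+1)$-th component of $v$. Let $\Theta$ be any symmetric matrix of order $m+n$, and let $b\in[1,m]$ be the index of the best interpolation point. We apply the lemma with $\Theta$, $\Omega$, $\Omega^+$ and $e_b$ in place of $H$, $W$, $W^+$ and $c$. Then expression (1.3) is the matrix $\Theta^+$ of Powell's formula (6.11), whose denominator is assumed to be nonzero.

The choice $y=e_t-e_b$ gives $d=0$. The choice $y=e_p-e_b$ with $p\ne t$ gives $d=y$, since either $e_t^Ty$ or $e_t-e_b$ is zero. It follows that the $t$-th and $b$-th columns of $\Theta^+\Omega^+-I$ are equal. It follows too that, if the $p$-th and $b$-th columns of $\Theta\Omega-I$ are equal, then so are those of $\Theta^+\Omega^+-I$. These two assertions are Lemma 3 of Powell (2004a), whose original proof has three separate calculations.

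## 4. Discussion

Powell's proof of the theorem requires formula (1.3) to be known in advance. It expresses the columns of $W^+$ in terms of $H^{-1}$. Then it expands and simplifies the three products $H^+w$, $H^+H^{-1}e_j$ for $j\neq t$, and $H^+e_t$, and finally it combines the last two. In Section 2 the formula is the outcome of the argument, and it is never multiplied out against a column of $W^+$.

The Woodbury route, as taken by Wu and Xie (2026), begins with the factorization

$$
W^+-W=e_ta^T+ae_t^T,\qquad a=w-We_t-\tfrac12\delta e_t,\qquad \delta=e_t^Tw-W_{tt}, \tag{4.1}
$$

where the notation is again that of Section 1. The Woodbury identity and the inversion of a $2\times2$ matrix then give the new inverse in terms of $h$, $\alpha$, $Ha$, $h^Ta$ and $a^THa$. This is not yet formula (1.3), because $a$ depends on the discarded column of $W$, which is not stored. One has to derive the relations

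$$
Ha=-u-\tfrac12\delta h,\qquad 1+h^Ta=\tau-\tfrac12\alpha\delta,\qquad a^THa=-\beta-\tau\delta+\tfrac14\alpha\delta^2, \tag{4.2}
$$

and then check that $\delta$ disappears from the numerator and the denominator. Other factorizations can shorten this conversion, but the factorization, the identity and the evaluation of its $2\times2$ matrix are still required.

The proof in Section 2 shares only the solution of a $2\times2$ system with that route. All dependence on the discarded row is held in $\lambda$, and the coefficients of the system (2.2) are just the definitions (1.2). Thus the whole proof is about as long as the elementary derivation of the Woodbury identity alone. It also extends, as Section 3 shows, to stored matrices that are not assumed to be invertible.
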